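# Wasserstein Distributionally Robust Optimization at Every Sample Size: Piecewise Polynomial Models Behave Like Finite Classes

Claude

*Autonomous unpublished manuscript*

Finite-sample guarantees for Wasserstein distributionally robust optimization (DRO) extend a bound for one loss to a whole model. Existing extensions need bounded parameters, regular losses or nondegeneracy conditions. We show that none of these is needed when the loss is piecewise polynomial in its $D$ parameters. For every data distribution, Wasserstein order and sample size, such a model needs essentially the radius of a finite class of $\exp(\tilde O(D))$ losses. Under a transportation-information inequality with constant $\tau$, the robust loss at radius $\tilde O(\sqrt{\tau D/n})$ therefore bounds the true loss with no remainder, also when $n\ll D$. As an application, the Bubeck–Sellke law of robustness holds for deep ReLU networks with arbitrary weights, under every isoperimetric distribution. The main tool is a new partition theorem for polynomial sign conditions, in which the logarithm of the number of parts is nearly linear in the number of variables. We also show that finite VC dimension cannot replace the algebraic assumption.

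## 1. Introduction

Let $\mathbb P_n$ be the empirical distribution of $n$ observations from $\mathbb P_{\rm true}$. Wasserstein DRO chooses $\theta\in\Theta$ to minimize the robust loss

$$\mathcal L_n(\rho;f_\theta)=\sup_{\mathbb Q:\ \mathcal W_p(\mathbb Q,\mathbb P_n)\le\rho}\mathbb E_{\mathbb Q}[f_\theta].$$

Its central statistical question is how small $\rho$ can be while, with high probability,

$$\mathbb E_{\mathbb P_{\rm true}}[f_\theta]\le \mathcal L_n(\rho;f_\theta),\qquad\forall\theta\in\Theta. \tag{1}$$

Asking the ball to contain $\mathbb P_{\rm true}$ gives a radius of order $n^{-1/d}$ for data of dimension $d>2$ [22]. Gao [15] reached the order $n^{-1/2}$ under a transportation-information inequality. His general bounds carry a remainder and require Lipschitz or smooth losses. They also require either a bounded Lipschitz parameterization or a bound on a local Rademacher complexity, which his nonlinear examples derive from nondegeneracy conditions. Azizian, Iutzeler and Malick [4] and Le and Malick [19] removed the remainder. They assume compact sample spaces and compact classes of continuous losses, and their constants and minimal sample size depend on a nondegeneracy parameter.

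Much of the difficulty lies in making a bound uniform in $\theta$. Covering the parameter space fails for unbounded parameters and discontinuous losses. Counting sign patterns on the sample tolerates both, but it ignores the geometry of the data and says nothing when $n$ is below the number of parameters $D$. This is a real loss in high dimension. For many distributions of unit-norm data the transportation constant is $\tau\approx1/d$, so a radius $\sqrt{\tau D/n}$ stays small until $D$ approaches $nd$.

We give a uniformity argument that has neither drawback.

THEOREM (INFORMAL). *Let $f_\theta(z)$ be piecewise polynomial in $\theta\in\mathbb R^D$, with arbitrary measurable dependence on $z$.*

(I) *For every distribution, order $p$ and sample size $n$, a radius that works for each single loss with probability $1-e^{-t-\tilde O(D)}$ gives (1) with probability $1-e^{-t}$, after a small enlargement.*

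(II) *If $\mathbb P_{\rm true}$ satisfies $T_p(\tau)$ with $p\in[1,2]$, then (1) holds with high probability at $\rho=\tilde O(\sqrt{\tau D/n})$, for every $n\ge1$.*

Here $\tilde O$ hides logarithms, the degree and the number of rounds of branching. For a ReLU network with $W$ parameters and $L$ layers, $\tilde O(D)$ is $WL^2$ times a logarithm.

The proof rests on a geometric statement, Theorem 1. Take any probability measure on the polynomials of degree at most $m$ in $D$ variables. Then $\mathbb R^D$ splits into $\exp\big(O(Dm\log(D+1)+D\log(1/\varepsilon))\big)$ parts such that, on each part, all but an $\varepsilon$-fraction of the polynomials have constant sign. The exceptional fraction is the same throughout the part. Consequently, every bounded loss in the model dominates, at every point of the sample space, one of a few functions with almost the same mean. The robust loss is monotone, so only those functions need to be certified.

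**Related Work**

An and Gao [3] treat piecewise smooth losses, with remainder terms. Bubeck and Sellke [11] proved that, under isoperimetry, fitting noisy labels with a bounded Lipschitz constant takes about $nd$ parameters, provided that the parameters are polynomially bounded. They also showed that this proviso cannot be dropped for general activations. Shmalo [24] removed it for two-layer piecewise linear networks on spherical or Gaussian data.

For degree one, Theorem 1 is essentially the container lemma of Braverman, Kol, Moran and Saxena [10]. Dutta, Ghosh and Moran [14] related such results to bracketing. Applying the linear result after lifting to monomials puts $\binom{D+m}{m}$ in the exponent in place of $D$. Decompositions of nonlinear arrangements [12, 17] treat $D$ as a constant. VC classes have finite bracketing numbers [1], but these are not bounded in terms of the VC dimension.

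Several ingredients are borrowed. Combining an $\varepsilon$-net with a decomposition into simple cells goes back to Clarkson [13] and Haussler and Welzl [18]. Rescaling constraints by their slacks and grouping coordinates by scale are familiar from interior-point methods [25]. Bases of maximal volume are classical, the layer-by-layer induction follows [5], and the single-loss bound is Marton's argument [21]. The new step is Proposition 1.

Section 2 describes the setting. Section 3 states the partition theorem, and Section 4 derives the guarantees. Section 5 contains applications and Section 6 concludes. Proofs are in the Appendices.

## 2. Wasserstein DRO and Piecewise Polynomial Losses

**Notation.** Let $(\mathcal Z,\mathsf d)$ be a Polish metric space with a base point $z_0$. Let $p\in[1,\infty)$, and let $\mathbb P_{\rm true}$ have a finite $p$-th moment. We write $\mathbb E_{\rm true}$ and $\mathbb E_n$ for expectations under $\mathbb P_{\rm true}$ and $\mathbb P_n$, and $\mathbb P_\otimes$ for the law of the sample $z_1,\dots,z_n$. Losses are assumed integrable whenever their mean appears. The supremum defining $\mathcal L_n$ is taken over finitely supported $\mathbb Q$, which only strengthens (1). Signs take values in $\{-,0,+\}$, and $C$ denotes universal constants.

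As in [15], $\mathbb P_{\rm true}$ satisfies $T_p(\tau)$ if

$$\mathcal W_p(\mathbb Q,\mathbb P_{\rm true})\le\sqrt{\tau H(\mathbb Q\|\mathbb P_{\rm true})}$$

for all $\mathbb Q$ with a finite $p$-th moment, where $H$ is the relative entropy. For $g:\mathcal Z\to\mathbb R$, put

$$g^c(z):=\sup_{y\in\mathcal Z}\{g(y)-\mathsf d(y,z)^p\}.$$

We use the following form of a standard duality [16].

LEMMA 1 (**Duality**). *Let $\rho>0$.*

(I) *For bounded Borel $g$, we have $\mathcal L_n(\rho;g)\le\rho^p+\mathbb E_n[g^c]$.*

(II) *If $\mathbb E_{\rm true}[\lambda f]\le\rho^p+\mathbb E_n[(\lambda f)^c]$ for all $\lambda>0$, then $\mathbb E_{\rm true}[f]\le\mathcal L_n(\rho;f)$.*

Our one assumption on the model concerns how the loss is evaluated.

ASSUMPTION 1. *There are positive integers $D,m,k,J$ such that $\Theta\subset\mathbb R^D$ and $f_\theta(z)$ is computed as follows. In each of $J$ rounds, one determines the signs at $\theta$ of $k$ polynomials of degree at most $m$ in $D$ variables. One then returns the value at $\theta$ of one more such polynomial. The coefficients of each polynomial are Borel functions of $z$ and of the signs found in earlier rounds.*

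Neither $\Theta$ nor the losses need be bounded, and no continuity is required in $\theta$ or $z$. Put

$$M:=\binom{D+m}{m}\le(D+1)^m,\qquad \Gamma(\eta):=C_0\,JD\log\frac{JkM}{\eta},\quad \eta\in(0,1/2],$$

where $C_0$ is a sufficiently large universal constant. The quantity $\Gamma$ will play the role of the logarithm of the number of losses.

## 3. Partitioning the Parameter Space

Let $\Phi:\mathbb R^D\to\mathbb R^M$ list the monomials of degree at most $m$. We identify a polynomial with its coefficient vector $v\in\mathbb R^M$, so that $v(\theta)=\langle v,\Phi(\theta)\rangle$.

### 3.1. Finitely Many Polynomials

Call $K\subset\mathbb R^M$ a *simple cone* if it is defined by at most $3M^2$ homogeneous linear inequalities, each strict or weak.

PROPOSITION 1. *Let $v_1,\dots,v_s\in\mathbb R^M$. Then $\mathbb R^D$ can be partitioned into at most $(Ms)^{CD}$ parts with the following property. The image of each part under $\Phi$ lies in a simple cone on which every $\langle v_i,\cdot\rangle$ has constant sign.*

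Two features matter. The description of each cone does not grow with $s$, and the exponent in the count is proportional to $D$ rather than $M$.

To construct the parts, we divide the $i$-th row of the coefficient matrix by $v_i(\theta)$ and round the orthogonal projection onto the resulting column space. The entries of this projection are rational functions of $\theta$. They lie in $[-1,1]$ however large $\theta$ is, which is why no bound on the parameters is needed.

### 3.2. A Distribution of Polynomials

THEOREM 1 (**Sign partition**). *Let $\mu$ be a Borel probability measure on $\mathbb R^M$ and let $\varepsilon\in(0,1/2]$. Then $\mathbb R^D$ can be partitioned into at most*

$$(M/\varepsilon)^{CD}$$

*parts with the following property. For each part there is a Borel set $E$ with $\mu(E)\le\varepsilon$ such that every polynomial $v\notin E$ has constant sign on that part.*

A VC covering argument would give parts in which any two points agree on most polynomials. The polynomials on which they disagree could then change from pair to pair. Theorem 1 provides one exceptional set for the whole part.

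### 3.3. Brackets for the Losses

Write $[x]_0^1:=\min(\max(x,0),1)$.

COROLLARY 1 (**Brackets**). *Let Assumption 1 hold. Let $\mathbb P$ be any Borel probability measure on $\mathcal Z$, and let $\eta\in(0,1/2]$. There are at most $e^{\Gamma(\eta)}$ pairs of Borel functions $0\le g^-\le g^+\le1$ with $\mathbb E_{\mathbb P}[g^+-g^-]\le\eta$ such that, for all $\theta\in\Theta$ and $\lambda,\beta\in\mathbb R$, some pair satisfies*

$$g^-(z)\le[\lambda f_\theta(z)+\beta]_0^1\le g^+(z),\qquad\forall z\in\mathcal Z.$$

The inequalities hold at every $z$, including points outside the support of $\mathbb P$ to which a worst-case distribution may move mass.

## 4. Finite-Sample Guarantees

### 4.1. From One Loss to the Whole Model

DEFINITION 1. *A radius $\rho$ is $t$-valid if, for each fixed bounded Borel $g$,*

$$\mathbb P_\otimes\big\{\mathbb E_{\rm true}[g]>\rho^p+\mathbb E_n[g^c]\big\}\le e^{-t}.$$

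By Lemma 1(I), a radius at which (1) holds with probability $1-e^{-t}$ for each single bounded loss is $t$-valid. In the next theorem the observations may have any joint law.

THEOREM 2 (**Transfer principle**). *Let Assumption 1 hold, and let $t>0$ and $\eta\in(0,1/2]$.*

(I) *Let $U(g)$ be a data-dependent bound, defined for Borel $g:\mathcal Z\to[0,1]$ and nondecreasing in $g$. Suppose that $\mathbb P_\otimes\{\mathbb E_{\rm true}[g]>U(g)\}\le e^{-t-\Gamma(\eta)}$ for each fixed $g$. If the losses take values in $[0,1]$, then with probability at least $1-e^{-t}$,*

$$\mathbb E_{\rm true}[f_\theta]\le U(f_\theta)+\eta,\qquad\forall\theta\in\Theta.$$

(II) *Let $\rho$ be $(t+\Gamma(\eta))$-valid. Let $A>0$, put $w(z):=2^{p-1}\mathsf d(z,z_0)^p$, and define $\hat\rho$ by*

$$\hat\rho^{\,p}=\rho^p+2A\eta+\mathbb E_{\rm true}[(w-A)_+]+\mathbb E_n[(w-A)_+].$$

*Then with probability at least $1-e^{-t}$, inequality (1) holds at radius $\hat\rho$.*

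Part (I) applies to every kind of ambiguity set. Part (II) allows unbounded losses and has no remainder. Its enlargement of the radius can be made small cheaply, because $\Gamma$ is logarithmic in $1/\eta$.

### 4.2. Transportation-Information Inequalities

From here on the observations are i.i.d. from $\mathbb P_{\rm true}$.

LEMMA 2 (**One loss**). *For every $p\in[1,\infty)$ and $t>0$, the radius*

$$\sup\{\mathcal W_p(\mathbb Q,\mathbb P_{\rm true}):H(\mathbb Q\|\mathbb P_{\rm true})\le t/n\}$$

*is $t$-valid, where $\mathbb Q$ ranges over distributions with a finite $p$-th moment. In particular, $\sqrt{\tau t/n}$ is $t$-valid under $T_p(\tau)$.*

COROLLARY 2 (**Wasserstein DRO and variation regularization**). *Let Assumption 1 hold, and let $\mathbb P_{\rm true}$ satisfy $T_p(\tau)$ with $p\in[1,2]$. For $n\ge1$ and $t>0$, put $b:=\mathbb E_{\rm true}[\mathsf d(z,z_0)]$ and*

$$\eta_n:=\frac1{128\,n^2(n+t+b/\sqrt\tau)^2},\qquad \rho_n:=\sqrt{\frac{\tau\,(t+\Gamma(\eta_n))}{n}}+\frac{\sqrt\tau}{n}.$$

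*With probability at least $1-2e^{-t}$, the following hold for all $\theta\in\Theta$.*

(I) $\mathbb E_{\rm true}[f_\theta]\le\mathcal L_n(\rho_n;f_\theta)$.

(II) $\mathbb E_{\rm true}[f_\theta]\le\mathbb E_n[f_\theta]+\rho_n\|f_\theta\|_{\rm Lip}$.

(III) *If $p=2$, $\mathcal Z$ is a Banach space and $\nabla f_\theta$ is $\hbar_\theta$-Lipschitz, then*

$$\mathbb E_{\rm true}[f_\theta]\le\mathbb E_n[f_\theta]+\rho_n\,\mathbb E_n\big[\|\nabla f_\theta\|_*^2\big]^{1/2}+\tfrac12\hbar_\theta\rho_n^2.$$

Apart from $\tau$, the distribution enters only through the logarithm of $b/\sqrt\tau$. The next result concerns $p=\infty$, a case left open in [15].

COROLLARY 3 (**Adversarial training**). *Let Assumption 1 hold with losses in $\{0,1\}$, and let $\mathbb P_{\rm true}$ satisfy $T_1(\tau)$. Let $n\ge2$, $t>0$ and $r\ge\sqrt{8\tau\log n}$. With probability at least $1-e^{-t}$, every $\theta$ with $\mathbb E_{\rm true}[f_\theta]>2/n$ satisfies*

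$$\#\{i: f_\theta(y)=0\text{ whenever }\mathsf d(y,z_i)\le r\}<\frac{8\tau\,(t+\Gamma(1/n))}{r^2}.$$

### 4.3. Lower Bounds

The rate in Corollary 2 cannot be improved beyond logarithms. The standard Gaussian distribution on $\mathbb R^D$ satisfies $T_2(2)$. For $f_\theta(z)=\theta^\top z$, inequality (1) requires $\rho\ge\|\mathbb E_n[z]\|_2$, which is of order $\sqrt{D/n}$ for every $n$.

One might expect finite VC dimension to be enough in place of Assumption 1. It is not.

PROPOSITION 2. *For every $n\ge1$ and $A>0$, there are a finite metric space, a distribution satisfying $T_1(\tau)$, and a class of $\{0,1\}$-valued losses of VC dimension at most $2$, such that (1) fails for every sample when $p=1$ and $\rho=A\sqrt{\tau\log(2+b/\sqrt\tau)}$.*

## 5. Applications

### 5.1. Performance Guarantees for Wasserstein DRO

EXAMPLE 1 (JOINT CHANCE CONSTRAINTS). Let $f_\theta(z)=\mathbf 1\{\max_{j\le k}h_j(\theta,z)>0\}$, where each $h_j$ is a polynomial of degree at most $m$ in $\theta$ and is Borel in $z$. Assumption 1 holds with $J=1$. Under $T_p(\tau)$, Corollary 2 gives a radius $\tilde O(\sqrt{\tau Dm/n})$ at which, with high probability, every robustly feasible decision satisfies the true chance constraint. The same radius serves all violation levels, and $k$ enters only logarithmically. ♣

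EXAMPLE 2 (DEEP RELU NETWORKS). Consider a network with $L$ affine layers and $W\ge2$ weights and biases, ranging over all of $\mathbb R^W$. Fix the input and the signs in the layers before layer $j$. The pre-activations of layer $j$ are then polynomials of degree at most $j$ in the parameters. One further round handles the squared, absolute, hinge, newsvendor or zero-one loss. Thus $D=W$, $J=L$, $m\le2L$ and $k\le CW$, so

$$\Gamma(\eta)\le C\,WL\,\big(L\log W+\log(1/\eta)\big).$$

Corollary 2 applies with $\rho_n=\tilde O(\sqrt{\tau WL^2/n})$. For comparison, the network example in [15] has two layers, orthonormal inner weights, bounded outer weights and two nondegeneracy conditions. ♣

### 5.2. The Law of Robustness

Following [11], a distribution on $\mathbb R^d$ is *$c$-isoperimetric* if every bounded $\Lambda$-Lipschitz $g$ satisfies

$$\mathbb P\{|g-\mathbb Eg|\ge u\}\le2e^{-du^2/(2c\Lambda^2)},\qquad u\ge0.$$

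COROLLARY 4 (**Law of robustness for arbitrary weights**). *Let $(x_i,y_i)$ be i.i.d. in $\mathbb R^d\times[-1,1]$, with $c$-isoperimetric covariates and $\sigma^2:=\mathbb E[{\rm Var}(y\mid x)]>0$. Let the predictors $f_\theta(x)$ satisfy Assumption 1. Let $\varepsilon,\delta\in(0,1)$ and $n\ge C\varepsilon^{-2}\log(8/\delta)$. With probability at least $1-\delta$, every $\theta$ with*

$$\frac1n\sum_{i=1}^n(y_i-f_\theta(x_i))^2\le\sigma^2-\varepsilon$$

*satisfies*

$$\|f_\theta\|_{\rm Lip}\ge\frac{\varepsilon}{C}\sqrt{\frac{nd}{c\,\big(\Gamma(\varepsilon/32)+\log(8/\delta)\big)}}.$$

*The Lipschitz norm may be computed on the support of the covariates.*

For ReLU networks the bound is of order $\sqrt{nd/(WL^2)}$ up to logarithms, however large the weights are.

EXAMPLE 3 (DISCRETE DATA). Every product distribution on strings of length $d$ over a finite alphabet satisfies $T_1(1/(2d))$ for the normalized Hamming distance [21]. Suppose that the inputs of one class have such a law, and apply Corollary 3 to $n$ observations from that class, with $dr^2\ge4\log n$. Consider a classifier whose error on the class exceeds $2/n$. With high probability, fewer than $4(t+\Gamma(1/n))/(dr^2)$ of these observations stay correctly classified under all substitutions of at most $rd$ symbols. For a ReLU network, robust memorization of all of them therefore needs $WL^2\gtrsim ndr^2$, up to logarithms. ♣

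## 6. Concluding Remarks

For piecewise polynomial models, choosing the Wasserstein radius reduces to a question about one bounded loss. Three limitations remain.

*Degree and depth.* Theorem 1 costs $D\log M$, whereas counting sign patterns suggests $D\log m$. For networks this produces $WL^2\log W$, while the VC dimension is $O(WL\log W)$ [6]. We do not know whether the extra factor is necessary.

*Other activations.* Sigmoid and softmax layers do not satisfy Assumption 1. Proposition 2 shows that an extension must use more than their finite VC dimension.

*Computation.* The radius depends on $\tau$, which we do not estimate. We also do not address the cost of evaluating the robust loss.

## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* For (I), integrate $g(y)\le g^c(z)+\mathsf d(y,z)^p$ against an optimal coupling.

For (II), let $h(x):=\mathcal L_n(x^{1/p};f)$ for $x\ge0$. This function is nondecreasing and at least $\mathbb E_n[f]$. It is concave because $\mathcal W_p^p$ is convex under mixtures. We may assume $h(\rho^p)<\infty$. Then $h$ is finite everywhere and has a supergradient $\beta\ge0$ at $\rho^p$. For all $y_1,\dots,y_n\in\mathcal Z$,

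$$\frac1n\sum_if(y_i)\le h(\rho^p)+\beta\Big(\frac1n\sum_i\mathsf d(y_i,z_i)^p-\rho^p\Big).$$

If $\beta=0$, this gives $\sup f\le h(\rho^p)$. If $\beta>0$, it gives $\rho^p+\mathbb E_n[(f/\beta)^c]\le h(\rho^p)/\beta$, and we apply the hypothesis with $\lambda=1/\beta$. □

## Appendix B: Proofs for Section 3

We use three classical facts.

**(F1) Sign patterns** [26, 23]. Any $N\ge1$ real polynomials of degree at most $\Delta\ge1$ in $q$ variables realize at most $(50N\Delta)^q$ sign vectors.

**(F2) Nets** [18, 8]. Consider a semialgebraic family of sets with VC dimension at most $V\ge1$, a Borel probability measure $\mu$, and $\varepsilon\in(0,1/2]$. Some set of at most $C(V/\varepsilon)\log(2/\varepsilon)$ points meets every member of the family with measure greater than $\varepsilon$.

**(F3) Minors** [7, Chapter 3]. If $u_1,\dots,u_N$ span $\mathbb R^M$, then the signs of their $M\times M$ determinants determine the set $\{({\rm sign}\langle u_i,\phi\rangle)_{i\le N}:\phi\in\mathbb R^M\}$.

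Note also that $M\ge D+m\ge2$.

### B.1. Proof of Proposition 1

**Step 1: The partition.** First split $\mathbb R^D$ according to the sign vector of $(v_i(\theta))_{i\le s}$. Fix one sign vector, and let $I$ be the set of indices with nonzero sign. If $I$ is empty, the subspace $\{\phi:\langle v_i,\phi\rangle=0\ \forall i\}$ is the required cone.

Otherwise, let $r\le M$ be the rank of $(v_i)_{i\in I}$. For $\theta$ with this sign vector, define

$$S(\theta):=\Big\{\Big(\frac{\langle v_i,\phi\rangle}{v_i(\theta)}\Big)_{i\in I}:\ \phi\in\mathbb R^M\Big\}\subset\mathbb R^I,$$

and let $\Pi(\theta)$ be the orthogonal projection onto this $r$-dimensional subspace. Put $\xi:=1/(32M^3s)$. Two parameters belong to the same part if they have the same sign vector and, for each entry of $\Pi$, their values lie in the same interval $[l\xi,(l+1)\xi)$ with $l\in\mathbb Z$.

**Step 2: Counting the parts.** By (F1), there are at most $(50sm)^D$ sign vectors. Fix one with $I\neq\emptyset$. Let the columns of $U$ be a basis of $\{(\langle v_i,\phi\rangle)_{i\in I}:\phi\in\mathbb R^M\}$. Form $G(\theta)$ by multiplying row $i$ of $U$ by $\prod_{l\in I\setminus\{i\}}v_l(\theta)$. Its entries have degree at most $ms$, and its columns are a basis of $S(\theta)$. Hence

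$$\Pi=\frac{G\,{\rm adj}(G^\top G)\,G^\top}{\det(G^\top G)}.$$

The denominator is positive, and the numerator and denominator have degree at most $2Mms$. The entries of $\Pi$ lie in $[-1,1]$. The part is therefore determined by the signs of at most $s^2(2/\xi+1)$ polynomials in $\theta$ of degree at most $2Mms$. By (F1), the total number of parts is at most $(Ms)^{CD}$.

**Step 3: Comparing two points of a part.** Fix a point $\theta$ of the part, and put $u_j:=v_j/v_j(\theta)$ for $j\in I$. Choose $B\subset I$ of size $r$ to maximize the $r$-dimensional volume spanned by $(u_i)_{i\in B}$. Cramer's rule and evaluation at $\theta$ give

$$u_j=\sum_{i\in B}c_{ji}u_i,\qquad|c_{ji}|\le1,\qquad\sum_{i\in B}c_{ji}=1,\qquad j\in I.$$

For each $j\in I$, choose $\kappa(j)\in B$ with $c_{j\kappa(j)}\ge1/M$.

Let $\theta'$ be any point of the same part, and put $a_j:=u_j(\theta')>0$. We claim that

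$$|c_{ji}|\,|a_i-a_j|\le\frac{a_j}{8M^2},\qquad i\in B,\ j\in I. \tag{2}$$

Fix $i\in B$. Choose $\phi$ with $\langle u_i,\phi\rangle=a_i$ and $\langle u_l,\phi\rangle=0$ for all other $l\in B$. The vector $x$ with coordinates

$$x_j:=\frac{\langle v_j,\phi\rangle}{v_j(\theta')}=\frac{c_{ji}a_i}{a_j}$$

belongs to $S(\theta')$, and $x_l=\mathbf 1\{l=i\}$ for $l\in B$.

Let $y:=\Pi(\theta)x$. Since $x=\Pi(\theta')x$ and the two projections differ by at most $\xi$ in each entry, $\|y-x\|_\infty\le s\xi\|x\|_\infty$. Since $y\in S(\theta)$, we have $y_j=\sum_{l\in B}c_{jl}y_l$. Therefore

$$|x_j-c_{ji}|=\Big|(x_j-y_j)-\sum_{l\in B}c_{jl}(x_l-y_l)\Big|\le2Ms\xi\,\|x\|_\infty=\frac{\|x\|_\infty}{16M^2}.$$

As $|c_{ji}|\le1$, this forces $\|x\|_\infty\le2$. Substituting that bound gives (2).

Now write $q=\kappa(j)$. Taking $i=q$ in (2) gives $|a_q-a_j|\le a_j/(8M)$, and hence $a_j\le2a_q$. Using (2) again, for all $i\in B$,

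$$|c_{ji}|\,|a_i-a_q|\le\frac{a_j}{8M^2}+\frac{a_j}{8M}\le\frac{a_q}{2M}. \tag{3}$$

**Step 4: The cone.** For $q,i\in B$, let $\bar c_{qi}:=\max\{|c_{ji}|:\kappa(j)=q\}$, with an empty maximum equal to zero. Let $K$ be the set of $\phi\in\mathbb R^M$ such that

$$\langle v_i,\phi\rangle=0\quad(i\notin I),\qquad\langle u_q,\phi\rangle>0\quad(q\in B),$$

$$\bar c_{qi}\,|\langle u_i-u_q,\phi\rangle|\le\frac{\langle u_q,\phi\rangle}{2M}\quad(q,i\in B,\ q\ne i).$$

At most $M$ of the equations are independent. So $K$ is defined by at most $2M+M+2M(M-1)\le3M^2$ inequalities. By (3), it contains $\Phi(\theta')$ for every $\theta'$ in the part.

Finally, take $\phi\in K$ and $j\in I$, and let $q=\kappa(j)$. Then

$$\langle u_j,\phi\rangle=\langle u_q,\phi\rangle+\sum_{i\in B}c_{ji}\langle u_i-u_q,\phi\rangle\ge\tfrac12\langle u_q,\phi\rangle>0.$$

Thus every $\langle v_j,\cdot\rangle$ has constant sign on $K$. □

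### B.2. Proof of Theorem 1

For a simple cone $K$, let $E_K$ be the set of $v\in\mathbb R^M$ such that $\langle v,\cdot\rangle$ takes more than one sign on $K$. These sets form a semialgebraic family. We first bound its VC dimension.

Put $T:=3M^2$. After padding with trivial inequalities, $K$ is specified by vectors $u_1,\dots,u_T$ and a choice of which inequalities are strict. Fix that choice. By (F3), whether $v\in E_K$ is determined by the signs of the $M\times M$ determinants of

$$u_1,\dots,u_T,\ v,\ e_1,\dots,e_M,$$

where the $e_i$ are the coordinate vectors. There are at most $2^{T+M+1}$ determinants. For fixed $v$, each has degree at most $M$ in the $TM$ coordinates of the $u_i$. If $N$ vectors are shattered, (F1) therefore gives

$$2^N\le2^T\big(50NM\,2^{T+M+1}\big)^{TM},$$

and so $N\le CM^5$.

By (F2), there are $v_1,\dots,v_s$ with $s\le(M/\varepsilon)^C$ that meet every $E_K$ with $\mu(E_K)>\varepsilon$. Apply Proposition 1 to these vectors. It yields at most $(M/\varepsilon)^{CD}$ parts. If $K$ is the cone of a part, then $E_K$ contains none of the $v_i$, so $\mu(E_K)\le\varepsilon$. Every $v\notin E_K$ has constant sign on $K$, and hence on the part. □

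### B.3. Proof of Corollary 1

Regard $\vartheta=(\theta,\lambda,\beta)\in\mathbb R^{D+2}$ as the parameter, and put $\ell:=\lceil2/\eta\rceil$. Append a round that compares $\lambda f_\theta(z)+\beta$ with each of $0,1/\ell,\dots,1$. After padding, there are $J+1$ rounds of $k':=\max(k,\ell+1)$ tests of degree at most $m+1$. The number of monomials is $M'=\binom{D+m+3}{m+1}\le M^C$. Set

$$\varepsilon:=\frac{\eta}{2(J+1)k'},\qquad N:=(M'/\varepsilon)^{C(D+2)}.$$

We show by induction on $j$ that $\mathbb R^{D+2}$ has a partition into at most $N^j$ parts with the following property. Each part has a Borel exceptional set in $\mathcal Z$, of probability at most $jk'\varepsilon$, outside which the signs in the first $j$ rounds do not depend on $\vartheta$ within the part. The case $j=0$ is trivial.

Given a part at stage $j$, fix a point $\vartheta_0$ in it. Let $v_1^z,\dots,v_{k'}^z$ be the polynomials tested in round $j+1$ on input $(\vartheta_0,z)$. They are Borel in $z$. For nonexceptional $z$, every parameter in the part tests these same polynomials.

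Let $\mu$ be the law of $v_i^z$ when $z\sim\mathbb P$ and $i$ is independent and uniform on $\{1,\dots,k'\}$. Refine the part by the partition that Theorem 1 gives for $\mu$. For a new part with associated set $E$, add $\{z:v_i^z\in E\text{ for some }i\}$ to the exceptional set. This adds probability at most $k'\varepsilon$ and completes the induction.

At stage $J+1$, each exceptional set has probability at most $\eta/2$. Let $g=[\lambda f_\theta+\beta]_0^1$. Outside the exceptional set, the functions $g^-:=\lfloor\ell g\rfloor/\ell$ and $g^+:=\lceil\ell g\rceil/\ell$ are determined by the last round, so they are common to the whole part. On the exceptional set, put $g^-=0$ and $g^+=1$. Then

$$\mathbb E_{\mathbb P}[g^+-g^-]\le1/\ell+\eta/2\le\eta.$$

The number of pairs is at most $N^{J+1}\le e^{\Gamma(\eta)}$. □

## Appendix C: Proofs for Section 4

*Proof of Theorem 2.* (I) Apply Corollary 1 to $\mathbb P_{\rm true}$. By a union bound, with probability at least $1-e^{-t}$, every lower bracket satisfies $\mathbb E_{\rm true}[g^-]\le U(g^-)$. For the bracket containing $f_\theta$,

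$$\mathbb E_{\rm true}[f_\theta]\le\mathbb E_{\rm true}[g^-]+\eta\le U(g^-)+\eta\le U(f_\theta)+\eta.$$

(II) Rescale the lower brackets to $h=2Ag^--A$. With probability at least $1-e^{-t}$, all of them satisfy

$$\mathbb E_{\rm true}[h]\le\rho^p+\mathbb E_n[h^c]. \tag{4}$$

Work on this event, and fix $\theta$ and $\lambda>0$. By Lemma 1(II), it suffices to prove

$$\mathbb E_{\rm true}[\lambda f_\theta]\le\hat\rho^{\,p}+\mathbb E_n[(\lambda f_\theta)^c]. \tag{5}$$

Let $\alpha:=\sup_y\{\lambda f_\theta(y)-w(y)\}$. Since $\mathsf d(y,z)^p\le w(y)+w(z)$, we have $(\lambda f_\theta)^c\ge\alpha-w$. If $\alpha=\infty$, then (5) is trivial. Otherwise $g:=\lambda f_\theta-\alpha$ satisfies

$$g\le w,\qquad g^c\ge-w.$$

Let $\bar g$ be $g$ clipped to $[-A,A]$. By Corollary 1, one of the functions $h$ satisfies $h\le\bar g$ everywhere and $\mathbb E_{\rm true}[\bar g-h]\le2A\eta$. Moreover,

$$g\le\bar g+(w-A)_+,\qquad h^c\le\bar g^c\le\max(g^c,-A)\le g^c+(w-A)_+.$$

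Combining these bounds with (4) gives $\mathbb E_{\rm true}[g]\le\hat\rho^{\,p}+\mathbb E_n[g^c]$. Adding $\alpha$ to both sides gives (5). □

*Proof of Lemma 2.* Let $\rho$ be the stated radius, which we may assume finite. Suppose that the event $E=\{\mathbb E_{\rm true}[g]>\rho^p+\mathbb E_n[g^c]\}$ has probability greater than $e^{-t}$. It is measurable because $g^c$ is lower semicontinuous.

Conditionally on $E$, all observations have the same law $\mathbb Q$, which has a bounded density with respect to $\mathbb P_{\rm true}$. Relative entropy with respect to a product measure is superadditive, so

$$nH(\mathbb Q\|\mathbb P_{\rm true})\le\log\frac1{\mathbb P_\otimes(E)}<t.$$

Thus $\mathcal W_p(\mathbb Q,\mathbb P_{\rm true})\le\rho$. But averaging the inequality that defines $E$ gives

$$\rho^p<\mathbb E_{\rm true}[g]-\mathbb E_{\mathbb Q}[g^c]\le\mathcal W_p(\mathbb Q,\mathbb P_{\rm true})^p,$$

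a contradiction. □

*Proof of Corollary 2.* Rescale the metric so that $\tau=1$. Applying $T_1(1)$ to $\mathbb P_{\rm true}$ conditioned on $\{\mathsf d(z,z_0)>b+u\}$ shows that this event has probability at most $e^{-u^2}$.

Put $R:=4(b+t+n)$ and $A:=2^{p-1}R^p\le2R^2$. For $u\ge R$, we have $\mathbb P_{\rm true}\{\mathsf d(z,z_0)>u\}\le e^{-u^2/4}$. Hence

$$\mathbb E_{\rm true}[(w-A)_+]\le\int_R^\infty4u\,e^{-u^2/4}\,du=8e^{-R^2/4}\le\frac1{2n^2}.$$

Also $\mathbb E_n[(w-A)_+]=0$ except with probability $ne^{-R^2/4}\le e^{-t}$. Since $\eta_n=1/(8R^2n^2)$, we have $2A\eta_n\le1/(2n^2)$.

Apply Theorem 2(II) with $\rho=\sqrt{(t+\Gamma(\eta_n))/n}$, which is admissible by Lemma 2. We obtain $\hat\rho^{\,p}\le\rho^p+n^{-p}\le(\rho+1/n)^p$, which proves (I).

Part (II) follows from $\mathcal W_1\le\mathcal W_p$. For (III), integrate

$$f_\theta(y)\le f_\theta(z)+\|\nabla f_\theta(z)\|_*\|y-z\|+\tfrac12\hbar_\theta\|y-z\|^2$$

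against an optimal coupling and apply the Cauchy–Schwarz inequality. □

*Proof of Corollary 3.* Apply Corollary 1 with $\eta=1/n$. Keep the sets $F=\{g^->0\}$ whose probability exceeds $1/n$. If $\mathbb E_{\rm true}[f_\theta]>2/n$, then $f_\theta=1$ on one of these sets. Every observation counted in the statement then lies in $F':=\{z:\mathsf d(z,F)\ge r\}$.

If $F'$ has positive probability, apply $T_1(\tau)$ to the conditional laws on $F$ and $F'$. The triangle inequality gives

$$r\le\sqrt{\tau\log n}+\sqrt{\tau\log\big(1/\mathbb P_{\rm true}(F')\big)}.$$

Hence $\mathbb P_{\rm true}(F')\le e^{-r^2/(4\tau)}$. The probability that at least $N$ observations lie in $F'$ is at most $(n\mathbb P_{\rm true}(F'))^N\le e^{-Nr^2/(8\tau)}$. Take $N=\lceil8\tau(t+\Gamma(1/n))/r^2\rceil$ and sum over the sets $F$. □

*Proof of Proposition 2.* There are arbitrarily large $6$-regular graphs with a spectral gap bounded below and girth of order $\log N$, where $N$ is the number of vertices [20]. Use the graph metric and the uniform distribution.

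Such graphs have diameter $O(\log N)$, and their $1$-Lipschitz functions have exponential tails with universal constants [2]. These functions are therefore subgaussian with variance parameter $O(\log N)$. The Bobkov–Götze theorem [9], which equates this property with $T_1$, gives $T_1(\tau)$ with $\tau=C\log N$. Also $b\le C\log N$.

Let $R$ be one tenth of the girth, rounded down. For each vertex $v$, put $f_v(z):=\mathbf 1\{\mathsf d(z,v)>R\}$.

Suppose that three vertices are shattered. They lie in one ball of radius $R$. The concentric ball of radius $2R$ is an isometrically embedded tree, and it contains the center of every $R$-ball that meets the three vertices. Label them $x,y,z$ so that $x$ is closest to their median in this tree. From any center, the path to $y$ or the path to $z$ passes through the median. So every $R$-ball containing $y$ and $z$ also contains $x$, a contradiction. The VC dimension is thus at most $2$.

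For any sample, take $v=z_1$. The loss $f_v$ is at most $\min(1,\mathsf d(\cdot,v)/R)$, which is $(1/R)$-Lipschitz and vanishes at $z_1$. Therefore

$$\mathcal L_n(\rho;f_v)\le1-1/n+\rho/R.$$

The girth is at most $2\log_5N+O(1)$, so an $R$-ball has $o(N)$ vertices. For large $N$, it follows that $\mathbb E_{\rm true}[f_v]\ge1-1/(2n)$. Thus (1) requires $\rho\ge R/(2n)$, which has order $\log N$ for fixed $n$. The radius in the statement is only $O(\sqrt{\log N\,\log\log N})$. □

## Appendix D: Proofs for Section 5

*Proof of Corollary 4.* We use the finite-class theorem of Bubeck and Sellke [11, Theorem 2], with one mixture component. It states that, for a finite class $\mathcal G$ of $\Lambda$-Lipschitz functions, some member has training error at most $\sigma^2-\epsilon$ with probability at most

$$4\exp\Big(-\frac{n\epsilon^2}{8^3}\Big)+2|\mathcal G|\exp\Big(-\frac{\epsilon^2nd}{10^4c\Lambda^2}\Big). \tag{6}$$

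Let $\Lambda$ be the claimed lower bound, and write $\Gamma=\Gamma(\varepsilon/32)$. Clipping a predictor to $[-1,1]$ increases neither its training error nor its Lipschitz norm. Apply Corollary 1 on the support of the covariates. After rescaling, the clipped predictors are covered by at most $e^\Gamma$ brackets with values in $[-1,1]$ and mean width at most $\varepsilon/16$.

Discard the brackets that contain no $\Lambda$-Lipschitz function. In each remaining bracket, replace $g^-$ and $g^+$ by the pointwise infimum and supremum of the $\Lambda$-Lipschitz functions that it contains. The new endpoints are $\Lambda$-Lipschitz, and they extend to $\mathbb R^d$ with the same constant and values in $[-1,1]$.

The difference $g^+-g^-$ is $2\Lambda$-Lipschitz and has mean at most $\varepsilon/16$. By isoperimetry, independence and a union bound, all brackets satisfy $\mathbb E_n[g^+-g^-]\le\varepsilon/8$, except with probability

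$$2\exp\Big(\Gamma-\frac{\varepsilon^2nd}{Cc\Lambda^2}\Big). \tag{7}$$

On this event, suppose that a clipped $\Lambda$-Lipschitz predictor has training error at most $\sigma^2-\varepsilon$. The squared loss is $4$-Lipschitz on $[-1,1]$, so the lower endpoint of its bracket has training error at most $\sigma^2-\varepsilon/2$.

Apply (6) to the lower endpoints with $\epsilon=\varepsilon/2$. When the constants in the statement are large enough, (6) and (7) sum to at most $\delta$. □
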